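# When Are Simple Questions Enough? Active Learning with an Unknown Labeling Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A region query asks whether all examples in a region carry a given label. Kontonis, Ma and Tzamos showed that, for every VC class, $O(\log n)$ such queries from a family of bounded VC dimension label any pool of $n$ examples, provided the labeler knows the pool. They asked what happens for general classes when the labeler answers on an unknown superset of the pool.

We answer this question with a characterization. Every hypothesis class has query complexity $O(1)$, $\Theta(\log n)$ or $\Theta(n)$. A sublinear rate is possible exactly when the class can be distinguished from random labels by boundedly many statistical queries from a VC family. Equivalently, the class has bounded bracketing numbers with brackets from a VC family. The linear rate already occurs in VC dimension two.

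For halfspaces in $\mathbb R^d$ we determine the query complexity up to logarithmic factors. Regions of VC dimension $\mathrm{poly}(d)$ allow $O(d^2\log d\log n)$ queries, improving the previous cubic bound. Every such family needs $\Omega(d^2/\log^2 d)$ queries on pools of polynomial size, whereas $O(d\log d)$ suffice for these pools when the labeler knows them.

## 1 Introduction

An active learner tries to label a pool of examples while consulting a labeler as rarely as possible. Questions about single labels can fail to save anything, even for halfplanes [Das04]. Richer questions help, but they are of little use if stating one amounts to sending the whole pool.

**Active Learning with Region Queries.** Kontonis, Ma and Tzamos [KMT24] introduced the following model, in which the simplicity of the questions is measured by VC dimension.

**Definition 1.1 (Region queries).** Fix a nonempty class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ and a family of regions $Q\subseteq 2^{\mathcal X}$. The learner receives a finite pool $S\subseteq \mathcal X$. The target $h^*\in\mathcal H$ and the *labeling domain* $L\supseteq S$ are hidden. A query $(T,z)\in Q\times\{\pm1\}$ is answered "yes" if $h^*=z$ throughout $T\cap L$, and "no" otherwise. If $T\cap L$ is empty, either answer is allowed.

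Let $q_{\mathcal H,Q}(n)$ be the least number of queries with which a randomized learner labels the whole pool correctly with probability at least $2/3$, for every $h^*$, every $L$ and every pool of at most $n$ points. A *VC family* is a family of sets of finite VC dimension.

Under the promise $L=S$, every class of VC dimension $d$ can be learned with $O(d\log n)$ queries from a family of VC dimension $O(d)$ [KMT24]. That promise requires the labeler to hold the pool already, which undermines the reason for asking simple questions. Without it, [KMT24] give algorithms for unions of intervals, boxes and halfspaces, and leave general classes open.

*Which classes can be learned with few simple questions from a labeler who does not know the pool, and at what cost?*

**Example: Lines in a Plane.** Suppose the positive examples form a line, and the line contains exactly one pool point. In the real plane, that point can be found with $O(\log n)$ simple queries. Now take a random pool in the plane over a large finite field. A simple region containing many pool points must be fairly dense, and almost every line meets a dense set. If $L$ contains enough of the line, such a region always contains a positive example, whichever pool point is the positive one. The learner is left to inspect a few pool points at a time. We show that this mechanism is the only obstacle to learning, for any class.

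### 1.1 Our results

**Characterizing Learnability with an Unknown Labeling Domain.** Write $h^z=\{x:h(x)=z\}$. Distributions are finitely supported unless stated otherwise.

**Definition 1.2 (Tests and brackets).**

- A *split* is a triple $(h,\lambda^+,\lambda^-)$ with $h\in\mathcal H$ and $\lambda^z$ a distribution on $h^z$. Sets $T_1,\dots,T_m$ form a *$\tau$-test* for a distribution $\mu$ if every split satisfies $|\lambda^z(T_j)-\mu(T_j)|\ge\tau$ for some $j$ and $z$. The class has *simple tests* if there are $m$, $\tau\in(0,1]$ and a VC family containing a $\tau$-test of length $m$ for every $\mu$.
- An *$\varepsilon$-bracketing* for $\mu$ is a list of pairs $A\subseteq B$ with $\mu(B\setminus A)\le\varepsilon$ such that every $h\in\mathcal H$ satisfies $A\subseteq h^+\subseteq B$ for some pair. The class has *simple brackets* if there are $N$ and a VC family containing a $1/2$-bracketing with at most $N$ pairs for every $\mu$.

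A test is a list of statistical queries that tells every realizable distribution apart from $\mu$ with random labels. Neither definition involves a pool, a labeling domain or interaction.

**Theorem 1.3.** For every class $\mathcal H$, the following are equivalent.

1. There are $D\ge1$, a family $Q$ of VC dimension at most $D$, and a single $n\ge20D$ with $q_{\mathcal H,Q}(n)\le n/(20D)$.
2. $\mathcal H$ has simple tests.
3. $\mathcal H$ has simple brackets.
4. There are a VC family and a deterministic learner that labels every pool of $n$ points, for every labeling domain, with $O(\log n)$ queries from that family.

Thus a modest saving by a randomized learner at one pool size implies an exponential saving by a deterministic learner for large pools.

**Corollary 1.4.** With the best choice of a VC family of regions, the query complexity of $\mathcal H$ is

- $O(1)$ if $\mathcal H$ is finite;
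- $\Theta(\log n)$ if $\mathcal H$ is infinite and has simple tests;
- $\Theta(n)$ otherwise.

The next theorem places concrete classes on the two sides. Its first part answers the question of [KMT24] in the negative. Its third part shows that the VC requirement on the brackets cannot be dropped.

**Theorem 1.5.**

1. Lines in the plane over $\overline{\mathbb F}_2$ have VC dimension two and query complexity $\Theta(n)$.
2. Every class definable in a distal structure has query complexity $O(\log n)$. This includes semialgebraic classes and ReLU or sigmoid networks of any fixed architecture.
3. Some class of VC dimension at most two has query complexity $\Theta(n)$, although every $\mu$ has an $\varepsilon$-bracketing whose size depends only on $\varepsilon$.

**The Query Complexity of Halfspaces.** For homogeneous halfspaces in $\mathbb R^d$, the previous bounds were $O(d^3\log^2d\log n)$ [KMT24] and the counting bound $\Omega(d\log(n/d))$. The correct exponent of $d$ is two.

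**Theorem 1.6.** Let $\mathcal H$ be the class of homogeneous halfspaces in $\mathbb R^d$, $d\ge2$.

1. There is an absolute constant $c>0$ such that, for every $D\geq 1$, every $Q$ of VC dimension at most $D$ and every $n\ge20D$,
$$q_{\mathcal H,Q}(n)\ge c\,\min\{n/D,\ d^2/\ln^2n\}.$$
In particular, $q_{\mathcal H,Q}(n)=\Omega(d^2/\log^2(dD))$ for all $n\ge20Dd^2$.
2. A deterministic learner labels every pool, for every labeling domain, with $O(d^2\log d\log n)$ queries from a family of VC dimension $\tilde O(d^6)$.

| Class | $L=S$ [KMT24] | Unknown $L$, before | Unknown $L$, this paper |
|---|---|---|---|
| Infinite VC class | $O(\log n)$ | open | $\Theta(\log n)$ or $\Theta(n)$ |
| Lines over $\overline{\mathbb F}_2$ | $O(\log n)$ | open | $\Theta(n)$ |
| Halfspaces, $n$ a large polynomial in $d$ | $\tilde O(d)$ | $\tilde O(d^3)$ | $\tilde\Theta(d^2)$ |

Two limitations should be noted. The constants in the implication from (1) to (2) in Theorem 1.3 are very large. The learner of Theorem 1.6 takes time exponential in $d$, whereas the cubic learner of [KMT24] runs in polynomial time and uses VC dimension $\tilde O(d^3)$.

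### 1.2 Connection with Other Learning Models and Related Work

**Statistical Queries.** Feldman [Fel17] characterizes statistical query complexity through the problem of distinguishing a family of distributions from a reference distribution. He also proves that lines over finite fields are hard for distribution-free statistical query learning. Vadhan [Vad17] relates learning to distinguishing realizable labels from random ones. Our tests follow these ideas. The new point is that they govern region queries, whose answers can be changed by a single point. Our passage from a minimax strategy to a short list through dual VC dimension follows Moran and Yehudayoff [MY16].

**Brackets and Cuttings.** Braverman, Kol, Moran and Saxena [BKMS21] construct small families of containers, a one-sided form of brackets, for halfspaces. They use Clarkson's bottom-vertex triangulation [Cla88], and Lemma C.2 below is a version of their construction. They note that projective planes have no such containers. They also give an $O(d^2\log d\log|U|)$-bit protocol for convex set disjointness over a known finite domain $U$. In our problem, the cost must be independent of the labeler's domain.

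Theorem 1.5(2) applies the cutting lemma of Chernikov, Galvin and Starchenko [CGS20]. Montasser [Mon26] uses brackets of bounded VC dimension for online learning with abstention, and asks whether small bracketings can always be chosen to have low complexity. Theorem 1.5(3) shows that they cannot, if one family must serve all distributions.

**Membership Queries and Distributed Estimation.** A learner who may ask for the label of any point of $\mathbb R^d$ can label a pool by a halfspace with $\tilde O(d\log n)$ queries [HKLM20]. Theorem 1.6 separates our model from that one. Its lower bound draws on the communication cost of Gaussian mean estimation [ZDJW13, BGM+16], and our Fisher information calculation follows Barnes, Han and Özgür [BHÖ20].

**Organization of the Paper.** Section 2 outlines the characterization, and Section 3 outlines the results for concrete classes. Complete proofs are in the appendices.

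## 2 Active Learning for General Hypothesis Classes with an Unknown Labeling Domain

### 2.1 From Few Queries to Simple Tests

The following definition isolates what makes lines over finite fields hard.

**Definition 2.1.** A *$\delta$-disguise against $Q$* consists of a label $z$ and a random pair $(h,\lambda)$ taking finitely many values, where $h\in\mathcal H$ and $\lambda$ is a distribution on $h^z$. With $\mu=\mathbf E\lambda$, we require
$$\mathbf E\,\mu(h^z)\le\delta,\qquad \mathbf E|\lambda(T)-\mu(T)|\le\delta\quad\text{for every }T\in Q.$$

So the label $z$ is rare, yet the examples carrying it look typical to each fixed region.

**Lemma 2.2.** For every $D\ge1$ and $n\ge20D$ there is $\delta\in(0,1)$ with the following property. If $Q$ has VC dimension at most $D$ and there is a $\delta$-disguise against $Q$, then $q_{\mathcal H,Q}(n)>n/(20D)$.

We draw $n$ independent pairs $(h_i,\lambda_i)$ and one pool point from each $\lambda_i$. The target is a random $h_i$, and $L$ contains further samples from $\lambda_i$. The learner chooses its regions after seeing the pool, but we show that no region can be tailored to more than $O(D)$ of the $\lambda_i$. We also choose the number of extra samples at a random scale. Then the answers can, for most $i$, be predicted without knowing $i$.

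Condition (1) of Theorem 1.3 therefore rules out disguises. By minimax duality, their absence gives a distribution over sets that detects every split with constant probability. Sampling and compactness turn this distribution into a test.

### 2.2 From Simple Tests to Few Queries

This direction has polynomial cost.

**Theorem 2.3.** Suppose a family of VC dimension at most $D$, where $D\ge1$, contains a $\tau$-test of length $m$ for every distribution. Then there is a deterministic learner that, given a distribution on the pool and $\alpha\in(0,1/2]$, correctly labels all but an $\alpha$ fraction of its mass with
$$O\big(m^{5/2}\tau^{-3}\log(1/\alpha)\big)$$
queries from a family of VC dimension $O(Dm\log(2Dm))$. If the tests can be constructed and evaluated in polynomial time, it runs in time polynomial in the input size, $m$, $1/\tau$ and $\log(1/\alpha)$.

The test maps examples into $\mathbb R^m$, where the mean of the pool is separated with margin $\tau$ from all examples of one label. A perceptron then finds a large region free of that label. As in the halfspace algorithm of [KMT24], counterexamples are located by binary search.

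## 3 Active Learning for Natural Hypothesis Classes

### 3.1 Lines and Definable Classes

A random line over a finite field is a disguise against every family, by pairwise independence. For definable classes, a cutting of the parameter space gives simple brackets.

For Theorem 1.5(3), we replace each point of the real plane by many copies, and each line by many disjoint tracks through these copies. Planar geometry still provides brackets. A VC family, however, can cut the copies of one point in only boundedly many substantially different ways. It therefore cannot follow the tracks of all the lines through that point.

### 3.2 Learning High-Dimensional Halfspaces

For the lower bound, the pool is Gaussian. The labeler also holds a cloud of positive points drawn from $N(w,I)$, where $\|w\|^2=\Theta(\log n)$. A slight tilt of the separating hyperplane makes any one pool point positive. To examine many pool points at once, the learner must find a large region that avoids the cloud, and this requires $\Omega(d)$ bits of information about $w$. Queries about the cloud yield only $O(\log^2n/d)$ bits each on average.

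For the upper bound, we cover the parameter space by $d^{O(d)}$ cones, each of which determines most labels in the pool, and we query their vote. A counterexample refutes a constant fraction of the cones. To identify many of the refuted cones, it suffices to locate the counterexample in a second cover by $d^{O(d)}$ cones, this time of the example space. Thus $O(d\log d)$ counterexamples, at $O(d\log d)$ queries each, label most of the pool.

## 4 Conclusion and Future Directions

When the pool is shared, VC dimension decides whether few simple questions suffice. When it is not shared, simple tests decide, and halfspaces pay an extra factor of about $d$.

Our characterization is qualitative. *Is there a parameter that determines the query complexity up to a polynomial?*

For halfspaces, two gaps remain. *Can $\tilde O(d^2\log n)$ queries be achieved in polynomial time? Is the factor $d^2$ multiplied by $\log n$, or do $\tilde O(d^2+d\log n)$ queries suffice?*

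## A Notation and Preliminaries

In our lower bounds, the labeler answers "yes" when $T\cap L$ is empty, and $L$ is chosen independently of the learner's coins. Our upper bounds allow arbitrary answers in the empty case.

**Some Standard Facts.** For (F1)–(F3) see [Mat99, Chapter 5], for (F4) see [GJ95], and for (F5) see [Led01]. Let $\mathcal F$ have VC dimension at most $D$, where $D\ge1$.

**(F1)** $\mathcal F$ has at most $(s+1)^D$ traces on $s$ points, and at most $(es/D)^D$ if $s\ge D$. Hence Boolean combinations of boundedly many sets from VC families form a VC family. The dual family, consisting of the sets $\{T\in\mathcal F:x\in T\}$, has VC dimension less than $2^{D+1}$.

**(F2)** There is a number $N(D,\varepsilon)$ such that, for every $\mu$, some subfamily of at most this size is an *$\varepsilon$-cover*: each $T\in\mathcal F$ has $\mu(T\triangle T')\le\varepsilon$ for some $T'$ in the subfamily.

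**(F3)** Let $\varepsilon\le1/2$. Every $\mu$ agrees within $\varepsilon$ on $\mathcal F$ with the empirical distribution of some sequence of $s(D,\varepsilon)$ points. There is also an *$\varepsilon$-net* of $O((D/\varepsilon)\log(1/\varepsilon))$ points that meets every member of measure at least $\varepsilon$.

**(F4)** Any $r\ge P$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta r/P)^P$ sign patterns in $\{-,0,+\}^r$.

**(F5)** Let $\nu=N(0,\sigma^2I)$. Sets $A,W$ at distance at least $r$ satisfy $\nu(A)\nu(W)\le e^{-r^2/(4\sigma^2)}$. Smooth bounded functions $f>0$ satisfy the logarithmic Sobolev inequality
$$\mathbf E_\nu\big[f\ln(f/\mathbf E_\nu f)\big]\le\tfrac{\sigma^2}{2}\,\mathbf E_\nu\big[\|\nabla f\|^2/f\big].$$

Both lower bounds use the following double-sampling estimate.

**Lemma A.1.** Let $Q$ have VC dimension at most $D$, and let $\mathcal G$ be either $Q$ or $\{T\triangle T':T,T'\in Q\}$. Draw $x_1,\dots,x_n$ independently from a countably supported $\mu$. The probability that some $G\in\mathcal G$ with $\mu(G)\le\rho$ contains $x_i$ for at least $4D$ indices is at most $(300n^2\rho)^{2D}$.

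*Proof.* We may assume $0<\rho\le1/3$. Put $k=4D$, and let $p$ be the probability that some such $G$ contains $x_1,\dots,x_k$. Add $\lfloor k/\rho\rfloor$ fresh samples to these $k$, for a total of $s\in[k/\rho,2k/\rho]$.

By Markov's inequality, a fixed $G$ of measure at most $\rho$ contains at most $2k$ fresh samples with probability at least $1/2$. So, with probability at least $p/2$, the first $k$ indices lie in a trace of $\mathcal G$ of size at most $3k$. By exchangeability and (F1),
$$\frac p2\le\Big(\frac{es}{D}\Big)^{2D}\frac{\binom{3k}{k}}{\binom sk}\le\Big(\frac{8e}{\rho}\Big)^{2D}(3\rho)^{4D}\le(200\rho)^{2D}.$$
Hence $p\le(300\rho)^{2D}$. Take a union bound over the at most $n^{4D}$ choices of indices. ∎

Both upper bounds use the following procedure. The device of adding a pool point to keep regions nonempty is from [KMT24].

**Lemma A.2 (Probing).** Let $T$ contain a pool point $x_0$, let $z$ be a label, and let $B_1,\dots,B_N$ cover $\mathcal X$. With $2+\lceil\log_2N\rceil$ queries, the learner can either certify that $h^*=z$ on $T\cap L$, or find $j$ such that $T\cap B_j$ contains a point of label $-z$. The regions used are
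$$R_j=\{x_0\}\cup\big(T\cap(B_1\cup\dots\cup B_j)\big),\qquad0\le j\le N.$$

*Proof.* If $(R_0,z)$ is answered "no", return any $j$ with $x_0\in B_j$. If $(R_N,z)$ is answered "yes", then $T$ is certified. Otherwise, binary search finds $j$ with "yes" for $(R_{j-1},z)$ and "no" for $(R_j,z)$. ∎

## B Missing Details in Section 2

### B.1 Proof of Lemma 2.2

By symmetry, assume $z=+1$. Set
$$K=100n,\qquad J=100\cdot2^n,\qquad\eta=\tfrac12K^{-2J},\qquad\rho=\frac{\eta^2}{3000n^2}.$$
Choose $\delta$ so that $n^2\delta\le0.01$ and $2nN(D,\rho)\delta/\eta\le0.01$.

**The pool.** Draw independent copies $(h_i,\lambda_i)$, $i\in[n]$, of the disguise. Then draw $x_i\sim\lambda_i$ independently, and let $S=\{x_1,\dots,x_n\}$. The $x_i$ are independent with law $\mu$. We claim that the following all hold with probability at least $0.96$.

- **(E1)** $h_i(x_{i'})=-1$ whenever $i\ne i'$.
- **(E2)** Every $T\in Q$ with $\mu(T)\le K^{-2}$ contains $x_i$ for fewer than $4D$ indices.
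- **(E3)** For every $T\in Q$, fewer than $4D$ indices satisfy $|\lambda_i(T)-\mu(T)|>2\eta$.

(E1) fails with probability at most $n^2\delta\le0.01$. By Lemma A.1, (E2) fails with probability at most $0.03^{2D}\le0.01$.

For (E3), fix a $\rho$-cover of $Q$ under $\mu$. By Markov's inequality, except with probability $0.01$, we have $|\lambda_i(T')-\mu(T')|\le\eta/2$ for all $i$ and all $T'$ in the cover. Let $p$ be the probability that this holds but (E3) fails for some $T$.

In that event, take $T'$ in the cover with $\mu(T\triangle T')\le\rho\le\eta/2$. The triangle inequality gives $\lambda_i(T\triangle T')>\eta$ for $4D$ indices. Conditionally on the $\lambda_i$, the corresponding points $x_i$ all lie in $T\triangle T'$ with probability at least $\eta^{4D}$. Lemma A.1 now gives $p\,\eta^{4D}\le(300n^2\rho)^{2D}$, so $p\le0.01$. This proves the claim.

**The labeling domain.** Choose $i\in[n]$ and $j\in[J]$ uniformly and independently. Let $Y$ consist of $K^{2j-1}$ independent samples from $\lambda_i$. The target is $h_i$, and $L=S\cup Y$. Under (E1), the pool points are distinct, the positive points of $L$ are $Y\cup\{x_i\}$, and the negative points are $S\setminus\{x_i\}$.

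Consider a learner making $q\le n/(20D)$ queries, and fix its coins. Given $S$, it is a binary decision tree with fewer than $2^n$ internal nodes. The intervals $(K^{-2j},K^{-2j+2}]$ are disjoint. So, with probability at least $0.99$ over $j$, every region in the tree is either

- *small*, meaning $\mu(T)\le K^{-2j}$, or
- *large*, meaning $\mu(T)>K^{-2j+2}$.

Fix all the triples $(h_{i'},\lambda_{i'},x_{i'})$ and the scale $j$ so that this and (E1)–(E3) hold. The index $i$ is still uniform.

**A reference path.** Follow the path on which $(T,-1)$ is answered "yes" exactly when $T$ is small, and $(T,+1)$ is answered "yes" exactly when $T\cap S=\emptyset$. This path does not depend on $i$. Call $i$ *exceptional* if one of the following holds:

- a query $(T,-1)$ on the path has $|\lambda_i(T)-\mu(T)|>2\eta$;
- a query $(T,-1)$ on the path has $T$ small and $x_i\in T$;
- a query $(T,+1)$ on the path has $T\cap S=\{x_i\}$;
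- the labeling output at the end of the path agrees with $h_i$ on $S$.

There are at most $8Dq+1\le0.45n$ exceptional indices.

Suppose $i$ is not exceptional. Queries $(T,+1)$ on the path then receive their reference answers. Consider a query $(T,-1)$ on the path. If $T$ is small, then $x_i\notin T$ and $\lambda_i(T)\le2K^{-2j}$, so $Y$ meets $T$ with probability at most $2/K$. If $T$ is large, then $\lambda_i(T)\ge K^{-2j+2}/2$, so $Y$ misses $T$ with probability at most $e^{-K/2}\le2/K$.

Thus the learner follows the path and errs, except with probability $2q/K\le0.02$. Its overall success probability is at most $0.04+0.01+0.45+0.02<2/3$. This holds for every setting of the coins, which proves the lemma. ∎

### B.2 Proof that (1) Implies (2) in Theorem 1.3

Let $Q,D,n$ satisfy (1), and take $\delta$ from Lemma 2.2. There is no $\delta$-disguise against $Q$.

The class $\mathcal H$ has VC dimension less than $n$. Indeed, on a shattered pool with uniformly random labels, $q\le n/20$ queries succeed with probability at most $2^{q-n}<2/3$. Hence
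$$\mathcal E=Q\cup\{h^+,h^-:h\in\mathcal H\},\qquad\mathcal F=\{E\cap E':E,E'\in\mathcal E\}$$
are VC families. Let $N$ bound the size of a $\delta/4$-cover of $\mathcal H$ as in (F2), and put $\gamma=\delta/(16N)$.

Fix a distribution $\mu$. For a split and a set $T$, define
$$g_T=\max_z|\lambda^z(T)-\mu(T)|.$$

**Step 1: Every random split taking finitely many values has $\mathbf Eg_T>\gamma$ for some $T\in\mathcal F$.**

Suppose not. Some $h_0\in\mathcal H$ satisfies $\mu(h\ne h_0)\le\delta/4$ with probability at least $1/N$. Choose $z$ so that $A=h_0^{-z}$ has $\mu(A)\ge1/2$. Since $\Pr[g_A>1/4]\le4\gamma\le1/(2N)$, the event
$$\mu(h\ne h_0)\le\delta/4\quad\text{and}\quad g_A\le1/4$$
has probability at least $1/(2N)$. Condition on this event. It implies $\lambda^z(A)\ge1/4$, so we can set $\lambda=\lambda^z(\cdot\mid A)$. Also set $\mu_A=\mu(\cdot\mid A)$.

For $E\in\mathcal E$,
$$|\lambda(E)-\mu_A(E)|\le\frac{g_{E\cap A}+g_A}{\mu(A)}\le2(g_{E\cap A}+g_A).$$
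The conditional expectation of the right side is at most $8N\gamma=\delta/2$. So the conditional mean $\bar\lambda$ of $\lambda$ is within $\delta/2$ of $\mu_A$ on all of $\mathcal E$, and $\mathbf E|\lambda(T)-\bar\lambda(T)|\le\delta$ for $T\in Q$.

Moreover, $h^z\cap A\subseteq\{h\ne h_0\}$, so
$$\bar\lambda(h^z)\le\mu_A(h^z)+\delta/2\le\delta.$$
Thus $(h,\lambda)$ is a $\delta$-disguise, a contradiction.

**Step 2: A short test on every finite subdomain.**

Let $X'$ be a finite set containing the support of $\mu$. Consider the splits whose distributions are supported in $X'$. If there are none, any list is a test on $X'$. Otherwise, let $\mathcal F'\subseteq\mathcal F$ be a finite family realizing all traces on $X'$.

By Step 1, the convex hull of the vectors $(g_T)_{T\in\mathcal F'}$ is disjoint from $(-\infty,\gamma]^{\mathcal F'}$. A separating hyperplane gives a distribution $\pi$ on $\mathcal F'$ with $\mathbf E_{T\sim\pi}g_T\ge\gamma$ for every such split. Since $g_T\le1$,
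$$\pi\{T:g_T\ge\gamma/2\}\ge\gamma/2.$$

Using (F3), replace $\lambda^+$, $\lambda^-$ and $\mu$ by empirical distributions on $s$ points each, with error at most $\gamma/16$ on $\mathcal F$. The resulting $\hat g_T$ is within $\gamma/8$ of $g_T$. The set
$$W=\{T\in\mathcal F':\hat g_T\ge3\gamma/8\}$$
has $\pi(W)\ge\gamma/2$, and all its members have $g_T\ge\gamma/4$.

Each $W$ is a Boolean combination of $3s$ dual sets $\{T:x\in T\}$. By (F1), the VC dimension of the family of all such $W$ is bounded independently of $X'$ and $\mu$. A $\gamma/2$-net for this family under $\pi$ is therefore a list $T_1,\dots,T_m$ with $m$ independent of $X'$ and $\mu$. It is a $\gamma/4$-test for all splits supported in $X'$.

**Step 3: Compactness.**

Let $\overline{\mathcal F}$ be the closure of $\mathcal F$ in the product space $\{0,1\}^{\mathcal X}$. It is compact. It has the same finite traces as $\mathcal F$, and hence the same VC dimension.

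The lists in $\overline{\mathcal F}^{\,m}$ that work for a given $X'$ form a nonempty closed set, and this set shrinks as $X'$ grows. By compactness, one list works for every finite $X'$, and it is a $\gamma/4$-test for $\mu$. None of $m$, $\gamma$ and $\overline{\mathcal F}$ depends on $\mu$. ∎

### B.3 Proof of Theorem 2.3

The learner works in phases. Let $\mu$ be the given distribution conditioned on the unlabeled points, and let $T_1,\dots,T_m$ be its test. Define
$$\phi(x)=\big(\mathbf 1[x\in T_j]-\mu(T_j)\big)_{j\le m},\qquad U_v=\{x:v\cdot\phi(x)\ge-m\}.$$
Order the $2^m$ possible level sets of $\phi$ by the value of $\sum_j2^j\mathbf 1[x\in T_j]$.

> **One phase.** For each $z\in\{\pm1\}$, start with $v=0$ and repeat:
> 1. Probe $(U_v,z)$ by Lemma A.2, using the level sets as the cover.
> 2. If $U_v$ is certified, label its pool points $z$ and end the phase.
> 3. Otherwise the probe reveals $\phi(y)$ for some $y\in U_v$ of label $-z$. Set $v\leftarrow v-\phi(y)$. Abandon this $z$ if the number of updates exceeds $3m/\tau^2$.

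**Every probed region is large.** An update increases $\|v\|^2$ by $-2v\cdot\phi(y)+\|\phi(y)\|^2\le3m$. So $\|v\|\le3m/\tau$ at every probe. Under $\mu$, the variable $v\cdot\phi$ has mean zero and is at most $3m^{3/2}/\tau$. Therefore
$$\mu(U_v)\ge\frac{m}{m+3m^{3/2}/\tau}\ge\frac{\tau}{4\sqrt m}.$$
In particular, $U_v$ contains the pool point that Lemma A.2 requires.

**Some region is certified.** Consider the two polytopes $\mathrm{conv}\{\phi(x):h^*(x)=\pm1\}$. If both contained a point of norm less than $\tau$, the corresponding convex combinations would form a split violating the test. Hence, for some $z$, there is a unit vector $u$ with $u\cdot\phi(x)\le-\tau$ for all $x$ of label $-z$.

For this $z$, after $k$ updates,
$$k\tau\le u\cdot v\le\|v\|\le\sqrt{3mk}.$$
So $k\le3m/\tau^2$, and this $z$ is never abandoned.

**Cost.** A phase uses $O(m^2/\tau^2)$ queries, and $\lceil(4\sqrt m/\tau)\ln(1/\alpha)\rceil$ phases suffice. The running time is as stated.

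Each queried region is the union of a singleton with the intersection of two linear threshold functions of $\mathbf 1_{T_1},\dots,\mathbf 1_{T_m}$. By (F1), such regions have at most $(s+1)^{Dm+2(m+1)+1}$ traces on $s$ points. Their VC dimension is therefore $O(Dm\log(2Dm))$. ∎

### B.4 Proofs of Theorem 1.3 and Corollary 1.4

**(1) implies (2).** This is Appendix B.2.

**(2) implies (3).** Run the learner of Theorem 2.3 on $\mu$ with $\alpha=1/2$, labeling domain $L=\mathcal X$ and target $h$. Let $A$ be the union of the regions certified positive. Let $B$ be the complement of the union of the regions certified negative. Then $A\subseteq h^+\subseteq B$ and $\mu(B\setminus A)\le1/2$.

The pair is determined by a bounded number of binary answers, so boundedly many pairs arise as $h$ varies. Both sets are Boolean combinations of boundedly many test sets, so they lie in a VC family independent of $\mu$.

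**(3) implies (4).** Take a bracketing for the uniform distribution on the unlabeled points. For each pair, ask $(A,+1)$ and $(\mathcal X\setminus B,-1)$. Label the pool points of every region answered "yes". These labels are correct, and the pair that brackets the target accounts for at least half of the unlabeled points. Repeating this uses $O(N\log n)$ queries.

**(4) implies (1).** Take $n$ large. ∎

For Corollary 1.4, first let $\mathcal H$ be finite. Its members cut $\mathcal X$ into at most $2^{|\mathcal H|}$ atoms, and one singleton query in each atom that meets the pool suffices.

If $\mathcal H$ is infinite, choose $n+1$ distinct hypotheses. Repeatedly adding a point that separates two of them not yet separated gives a pool of at most $n$ points on which all differ. Hence $2^{q_{\mathcal H,Q}(n)}\ge\frac23(n+1)$ for every $Q$.

If simple tests exist, (4) matches this lower bound. Otherwise (1) fails, which gives a linear lower bound for every VC family, while $n$ singleton queries always suffice. ∎

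## C Missing Details in Section 3

### C.1 Proof of Theorem 1.6(1)

Write $\gamma_w=N(w,I)$. We first bound what queries about a Gaussian cloud reveal about its mean.

**Lemma C.1.** Let $w\sim N(0,\sigma^2I)$, and let $y_1,\dots,y_M$ be independent samples from $\gamma_w$. A deterministic algorithm adaptively names at most $q$ Borel sets. For each set $T$, it is told the least $j$ with $y_j\in T$, or that there is none. Its transcript $\Pi$ satisfies
$$I(w;\Pi)\le\sigma^2q\ln(M+1).$$

*Proof.* There are at most $(M+1)^q$ transcripts. Each event $\{\Pi=\pi\}$ is a product set $\prod_jA_j^\pi$. Discard the transcripts with a null factor. For the others, the probability $p_\pi(w)=\prod_j\gamma_w(A^\pi_j)$ is smooth and positive, and
$$\nabla\ln p_\pi(w)=\sum_jb_j^\pi,\qquad b_j^\pi=\mathbf E[y_j-w\mid w,\ y_j\in A^\pi_j].$$

Fix $w$ and write $b=b_j^\pi$. Jensen's inequality gives
$$e^{\|b\|^2}\le\mathbf E\big[e^{b\cdot(y_j-w)}\mid y_j\in A_j^\pi\big]\le e^{\|b\|^2/2}/\gamma_w(A_j^\pi).$$
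Hence $\sum_j\|b_j^\pi\|^2\le2\ln(1/p_\pi)$.

The samples remain independent given $w$ and $\pi$. So, for $j\ne j'$,
$$\sum_\pi p_\pi\,b_j^\pi\cdot b_{j'}^\pi=\mathbf E[(y_j-w)\cdot(y_{j'}-w)]=0.$$
It follows that
$$\sum_\pi\frac{\|\nabla p_\pi\|^2}{p_\pi}\le2\sum_\pi p_\pi\ln\frac1{p_\pi}\le2q\ln(M+1).$$
Finally, $I(w;\Pi)=\sum_\pi\mathbf E_w[p_\pi\ln(p_\pi/\mathbf E_wp_\pi)]$. Apply (F5) to each term. ∎

**The instance.** Put $k=d-1$. Under $x\mapsto(x,1)$, the class contains all affine halfspaces of $\mathbb R^k$. We may assume that $n$ exceeds a large absolute constant and that $\ln n\le10^{-8}k$. Otherwise the claimed bound is at most one for small $c$, and one query is always necessary. Set
$$t=10^4\ln n,\qquad\sigma^2=t/k\le10^{-4},\qquad M=n^9,$$
$$\nu=N(0,\sigma^2I),\qquad\mu=\mathbf E_{w\sim\nu}\gamma_w=N(0,(1+\sigma^2)I).$$

Draw $w\sim\nu$, and let $Y$ consist of independent samples $y_1,\dots,y_M\sim\gamma_w$. Independently, draw a pool $S$ of independent points $x_1,\dots,x_n\sim\mu$ and a uniform index $i\in[n]$. Let $L=S\cup Y$. The target is positive on
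$$\{x:u\cdot x\ge t/2\},\qquad u=w+\sigma^2x_i.$$

To avoid measurability assumptions on $Q$, round every point of $L$ to a fixed countable grid, moving it by at most one. Identify each region with its preimage under rounding. These preimages are Borel sets and form a family of VC dimension at most $D$.

**Step 1: The labels.** Call the instance *valid* if the rounded pool points are distinct and the positive points of $L$ are exactly $Y\cup\{x_i\}$. We claim that this has probability at least $0.99$.

By Chebyshev's inequality, with probability at least $0.999$,
$$\|w\|^2\in[0.9t,1.1t],\qquad\|x_i\|^2\in[0.9k,1.1k].$$
Then $\|u\|\le(1+\sigma)\sqrt{1.1t}$. Consider the variable $w\cdot x_i$ given $w$, and the variables $u\cdot x_{i'}$ for $i'\ne i$ and $u\cdot(y_j-w)$ given $(w,i,x_i)$. Each is a centered Gaussian of variance at most $1.2t$. Each therefore exceeds $0.1t$ in absolute value with probability at most $2e^{-t/240}\le2n^{-41}$.

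If none does, then
$$u\cdot x_i\ge0.8t,\qquad u\cdot y_j\ge0.7t,\qquad u\cdot x_{i'}\le0.1t\quad(i'\ne i).$$
Rounding changes these values by at most $\|u\|\le0.1t$. Two given pool points are within distance two with probability at most $e^{-k}$, and $n^2e^{-k}\le0.001$. The claim follows.

**Step 2: Few means let the cloud avoid a large region.** Call $T$ *large* if $\mu(T)>n^{-3}$, and *small* otherwise. For large $T$, put
$$W_T=\{w:\gamma_w(T)<n^{-7}/4\},\qquad A=\{w':\gamma_{w'}(T)\ge n^{-3}/2\}.$$
Since $\mu=\mathbf E\gamma_w$, we have $\nu(A)\ge n^{-3}/2$. Cauchy–Schwarz gives
$$\gamma_{w'}(T)^2\le\gamma_w(T)\,e^{\|w-w'\|^2},$$
so $A$ and $W_T$ are at distance at least $\sqrt{\ln n}$. By (F5),
$$\nu(W_T)\le2n^3e^{-k/40000}\le\tfrac1n\,e^{-k/10^5}.\tag{1}$$

**Step 3: A reference run.** Suppose a learner makes $q<c\min\{n/D,d^2/\ln^2n\}$ queries, and fix its coins. In the reference run, answer $(T,-1)$ with "yes" exactly when $T\cap Y=\emptyset$. Answer $(T,+1)$ with "yes" exactly when $T\cap S=\emptyset$. This run is independent of $i$.

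Fix $S$. Let $\Pi$ record, for each query $(T,-1)$ in the run, the least $j$ with $y_j\in T$, or that there is none. The transcript determines the run, and Lemma C.1 gives
$$I(w;\Pi)\le10^5q\ln^2n/k\le4\cdot10^5ck.$$

Let $W(\Pi)$ be the union of the sets $W_T$ over the large regions in the run. By (1), the event $w\in W(\Pi)$ would have probability at most $e^{-k/10^5}$ if $w$ and $\Pi$ were independent. Applying the data processing inequality for relative entropy to this event gives
$$\Pr[w\in W(\Pi)]\le\frac{I(w;\Pi)+\ln2}{k/10^5}\le0.01$$
for small $c$.

The learner's whole tree for $S$ has fewer than $2^n$ regions. Given $w$, the probability that $Y$ misses one of those with $\gamma_w(T)\ge n^{-7}/4$ is at most $2^ne^{-n^2/4}\le0.01$. So, with probability at least $0.98$, every large region in the reference run meets $Y$.

By Lemma A.1, applied to the rounded points, with probability at least $0.99$ every small region contains fewer than $4D$ pool points.

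**Step 4: The true run.** Suppose the last two events hold and the instance is valid. A true answer can differ from a reference answer in only two cases:

- the query is $(T,-1)$, with $T$ small and $x_i\in T$;
- the query is $(T,+1)$, with $T\cap S=\{x_i\}$.

These cases involve at most $4Dq$ indices, and the reference output is correct for at most one more. This set of indices is determined independently of $i$. The learner therefore succeeds with probability at most $0.04+(4Dq+1)/n<2/3$, which proves the bound.

The last assertion of the theorem follows by taking $n=20Dd^2$, since $q_{\mathcal H,Q}$ is nondecreasing. ∎

### C.2 Proof of Theorem 1.6(2)

A *cone* will mean a set $\{\sum_{i\le k}\alpha_iv_i:\text{all }\alpha_i>0\}$ with linearly independent *generators* $v_i\in\mathbb R^d$. The case $k=0$ gives $\{0\}$. A vector $a$ *crosses* the cone if $a\cdot v_i>0>a\cdot v_j$ for some $i,j$. If $a$ does not cross it, the sign of $a\cdot w$ in $\{-,0,+\}$ is constant over the cone.

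**Lemma C.2** (cf. [Cla88, BKMS21]). For every distribution $\nu$ on $\mathbb R^d$, there is a list $G$ of $O(d^3\log^2d)$ vectors that determines a list $\mathcal C(G)$ of $d^{O(d)}$ cones covering $\mathbb R^d$. For each of these cones, the vectors that cross it have $\nu$-measure at most $1/(6d)$.

*Proof.* The set of vectors crossing a cone is an intersection of two unions of at most $d$ halfspaces. Such sets have VC dimension $O(d^2\log d)$. Let $G$ be a $1/(6d)$-net for them together with the standard basis, and let $r=|G|$.

A *face* is a nonempty set of all $w$ sharing one sign vector $(\operatorname{sign}a\cdot w)_{a\in G}$. There are $r^{O(d)}$ faces. A *ray* is a nonzero generalized cross product of $d-1$ members of $G$, or its negative. Since $G$ contains a basis, the closure of each face is generated by the rays it contains. Order the rays by their index tuples and signs, and let $v(F)$ be the first ray in $\overline F$.

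Consider all chains of faces $F_1,\dots,F_{k+1}=\{0\}$ with
$$F_{i+1}\subseteq\overline{F_i},\qquad v(F_i)\notin\overline{F_{i+1}}.$$
Since $\overline{F_{i+1}}=\overline{F_i}\cap\operatorname{span}F_{i+1}$, the vectors $v(F_1),\dots,v(F_k)$ are independent. Let $\mathcal C(G)$ list the cones they generate, ordered lexicographically by the sign vectors of the chains.

A step of a chain that lowers the dimension by $e$ is specified by $e$ members of $G$. So each $F_1$ starts at most $(2r)^d$ chains, and there are $d^{O(d)}$ cones.

To see that they cover $\mathbb R^d$, take a nonzero $w$ in a face $F_1$. Subtract the largest multiple of $v(F_1)$ that keeps it in $\overline{F_1}$. The multiple is positive and finite. The result lies in a face $F_2\subseteq\overline{F_1}$ with $v(F_1)\notin\overline{F_2}$. Continuing until zero is reached exhibits a listed cone containing $w$.

Finally, all generators of a listed cone lie in $\overline{F_1}$, so no member of $G$ crosses it. The net property gives the bound on the measure. ∎

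Say that a cone $C$ *predicts $z$ at $x$* if $x$ does not cross $C$ and the halfspaces with normals in $C$ label $x$ by $z$.

> **One phase.** Apply Lemma C.2 to the uniform distribution on the unlabeled points, and set $V=\mathcal C(G)$. Repeat:
> 1. For each $z$, let $T^z$ be the set of points at which at least $|V|/3$ cones of $V$ predict $z$.
> 2. Pad each cone's list of generators with zero vectors to length $d$. Apply Lemma C.2 to the uniform distribution on these $d|V|$ vectors, obtaining $\mathcal C(G')$.
> 3. For each $T^z$ containing an unlabeled point, probe $(T^z,z)$ with the cover $\mathcal C(G')$. If all probes certify, label the unlabeled points of each $T^z$ by $z$ and end the phase.
> 4. Otherwise, take $z$ and $B\in\mathcal C(G')$ such that $T^z\cap B$ contains a point of label $-z$. Delete from $V$ every cone that has no generator crossing $B$ and predicts $z$ on $B$.

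**Correctness and query count.** In Step 4, let $y\in T^z\cap B$ have label $-z$. If no generator of $C$ crosses $B$, then $C$ makes the same prediction, or none, at all points of $B$. So every deleted cone predicts incorrectly at $y$. A cone containing the true normal is therefore never deleted.

At least $|V|/3$ cones predict $z$ at $y$. At most $d|V|/(6d)=|V|/6$ cones have a generator crossing $B$. Hence at least $|V|/6$ cones are deleted. A phase thus has $O(d\log d)$ rounds, each with $O(d\log d)$ queries.

A point outside $T^+\cup T^-$ crosses more than a third of the cones in $V$. Each cone is crossed by at most a $1/(6d)$ fraction of the unlabeled points. By Markov's inequality, at most a $1/(2d)$ fraction of these points remains after the phase.

There are at most $1+\ln n/\ln(2d)$ phases, which gives $O(d^2\log d\log n)$ queries when $n\ge d$. Smaller pools can be labeled by singleton queries.

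**VC dimension.** Apart from its added singleton, a queried region is specified by the following data.

- *Real data:* $G$, $G'$, and the generators of the cones $B$ found earlier in the phase. These make up $P=O(d^4\log^2d)$ real numbers.
- *Discrete data:* the earlier labels, the numbers of generators of the earlier cones, the current label, and the index $j$ in Lemma A.2. These take $O(d\log^2d)$ bits.

Let $Q$ contain all regions so specified, with all possible added singletons. This family does not depend on the pool.

Fix $s$ points. Form a list consisting of these points, the vectors in the real data, and all cross products of $d-1$ vectors in the real data. It has at most $s+d^{O(d)}$ entries. Consider the signs of all inner products and all $d\times d$ determinants of its entries. These signs determine the following.

- The faces, chains and ordering in $\mathcal C(G)$ and $\mathcal C(G')$. Indeed, the sign vectors of faces are exactly those of sums of rays with no conflicting signs.
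- All deletions from $V$, and all predictions at the $s$ points.
- Which of the $s$ points lie in each cone of $\mathcal C(G')$. For this, complete the generators to a basis with standard vectors and use Cramer's rule.

Together with the discrete data and the singleton, they therefore determine the trace of the region. They are the signs of at most $2(s+d^{O(d)})^d$ polynomials of degree at most $d^2$ in the real data. If the $s$ points are shattered, (F4) gives
$$s=O\big(P(d^2\log d+d\log s)\big),$$
and so $s=O(d^6\log^3d)$. ∎

### C.3 Proof of Theorem 1.5

**Part 1.** Two distinct lines share at most one point, so no three points are shattered, while any two are. Let $F\subset\overline{\mathbb F}_2$ be a subfield with $s$ elements. Choose $a,b\in F$ uniformly, let $h^+$ be the line $y=ax+b$, and let $\lambda$ be uniform on its $s$ points in $F^2$.

The mean $\mu$ is uniform on $F^2$, so $\mu(h^+)=1/s$. For any set $T$, the variable $\lambda(T)$ is an average of $s$ pairwise independent indicators. Hence $\mathbf E|\lambda(T)-\mu(T)|\le s^{-1/2}$. Since $s$ can be arbitrarily large, Lemma 2.2 applies to every $D$ and every $n\ge20D$.

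**Part 2.** Let the positive sets be $\{x:\varphi(w;x)\}$ for a formula $\varphi$ in a distal structure. The distal cutting lemma [CGS20] gives a constant $N$ with the following property. For every finite $S$ with $|S|>2$, the parameter space is covered by at most $N$ sets $W$ from one uniformly definable family, and on each $W$ the truth value of $\varphi(\cdot;x)$ is nonconstant for at most half of the $x\in S$.

For each nonempty $W$, take
$$A=\{x:\forall w\in W\ \varphi(w;x)\},\qquad B=\{x:\exists w\in W\ \varphi(w;x)\}.$$
These pairs form a $1/2$-bracketing for the uniform distribution on $S$. They are uniformly definable, and uniformly definable families in a distal structure have finite VC dimension. The proof that (3) implies (4) uses only uniform distributions, so it applies, with the last two points labeled individually.

All o-minimal structures are distal (see [CGS20]). The real exponential field is o-minimal [Wil96], and it defines the listed examples.

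**Part 3.** The construction is a random lift, in the sense of [AL02], of point–line incidences. Let $\mathcal X=\mathbb R^2\times\mathbb N$. For each line $\ell$ and point $p\in\ell$, we will choose a permutation $\pi_{\ell,p}$ of $\mathbb N$. The positive sets are the *tracks*
$$\{(p,\pi_{\ell,p}(a)):p\in\ell\},\qquad a\in\mathbb N.$$
The tracks over $\ell$ partition $\ell\times\mathbb N$. Distinct tracks share at most one point, so the VC dimension is at most two.

*Brackets exist for any permutations.* We show that every $\mu$ admits a bounded list of sets, each of mass at least $1/32$, such that every hypothesis is constant on one of them. Use the first case that applies.

- Some point has mass at least $1/32$. Take its singleton.
- Some track has mass at least $1/8$. Split it into two parts of mass at least $1/32$ each. Every track contains both parts or misses one.
- Some $\ell\times\mathbb N$ has mass at least $1/2$. Split its tracks into two groups of mass at least $1/8$ each. Every track misses the union of one group.
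- Otherwise, apply Lemma C.2 in $\mathbb R^3$ to the image of $\mu$ under $(p,a)\mapsto(p,1)$. For each nonzero cone $C$, take
$$\{(p,a):w\cdot(p,1)\ne0\text{ for all }w\in C\}.$$
Points outside this set either cross $C$ or lie over a single line, so the set has mass at least $1-1/18-1/2$. A track misses the set of any cone containing a coefficient vector of its line.

Now choose a set from the list and a label for it, condition $\mu$ on the uncovered part, and repeat, for at most $\lceil32\ln(1/\varepsilon)\rceil$ steps. The sequences of choices consistent with some hypothesis give an $\varepsilon$-bracketing whose size depends only on $\varepsilon$.

*Choosing the permutations.* For each pair of integers $D\ge1$ and $k\ge2$, reserve a separate finite block $Z\subset\mathbb N$, which every permutation will preserve. Put $K=2^{N(D,1/k)}$. Choose an integer $s>2k^4\ln K$, and choose $m=|Z|\ge k$ so that $k^24^K\le e^{m/k^2}$.

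Let $P=[k]\times[2ks]$. Each of the $s^2$ lines $y=\alpha x+\beta$ with $\alpha,\beta\in[s]$ contains exactly $k$ points of $P$. On these incidences, choose independent uniform permutations of $Z$. On all other incidences, use the identity on $Z$.

A *coloring* assigns one of $K$ colors to each point of $P\times Z$. Call one of the $s^2$ lines $\ell$ *mixing* for a coloring if the following holds. For all distinct $p,p'\in\ell\cap P$, and all unions $U,U'\subseteq Z$ of color classes over $p$ and $p'$ respectively, the events $\pi_{\ell,p}(a)\in U$ and $\pi_{\ell,p'}(a)\in U'$ have covariance at most $1/k$ for uniform $a\in Z$.

Fix a coloring. By Hoeffding's inequality for sampling without replacement, a line fails to be mixing with probability at most $k^24^Ke^{-2m/k^2}\le e^{-m/k^2}$. These events are independent across lines. Since
$$K^{2k^2sm}\,e^{-ms^2/k^2}<1,$$
we can fix the permutations so that every coloring has a mixing line.

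*A disguise.* Let $Q$ have VC dimension at most $D$. On each fiber $\{p\}\times Z$ with $p\in P$, take a $1/k$-cover of $Q$ under the uniform distribution, and color the fiber by the atoms of this cover. Let $\ell$ be a mixing line.

Choose $a\in Z$ uniformly. Let $h^+$ be its track over $\ell$, and let $\lambda$ be uniform on the $k$ points of this track over $P$. The mean $\mu$ is uniform on $(\ell\cap P)\times Z$, so $\mu(h^+)=1/m\le1/k$.

For $T\in Q$, replace $T$ on each fiber by its nearest member of the cover. This changes $\lambda(T)$ by at most $1/k$ in expected absolute value. The resulting variable is an average of $k$ indicators with pairwise covariances at most $1/k$, so its variance is at most $2/k$. Hence
$$\mathbf E|\lambda(T)-\mu(T)|\le2/k+\sqrt{2/k}.$$
Since $k$ is arbitrary, Lemma 2.2 gives $q_{\mathcal H,Q}(n)>n/(20D)$ for all $n\ge20D$. ∎
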